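# Tuning the Strategy Revision Rate under Unknown and Unbounded Transition Delays in Contractive Population Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study population games in which agents follow the Smith protocol at a common revision rate and stay out of the game while they change strategies. For constant, known delays, Park proved that tuning this rate gives convergence to the Nash equilibrium set, with no estimate of the speed. We propose a feedback rule that knows neither the game nor the delays. In Lipschitz games that are contractive at every level of participation, it gives convergence whenever each transition eventually ends. The delays may be random, time-varying, and of infinite mean. The Nash gap is $O(t^{-1/2})$ if the delays are dominated by a distribution with finite mean, and $O(t^{-\alpha/(1+\alpha)})$ if they are dominated by a power tail of index $\alpha\in(0,1)$. In the worst case over time-varying delays with these tails, no tuning of a common rate has a better order. For any other tail, the rule is optimal in this sense up to a logarithmic factor. Finally, every schedule fixed in advance fails for some finite delays.

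## I. Introduction

Consider a large group of agents that repeatedly choose among a few strategies and are paid according to the choices of the whole group. In many applications, changing strategy takes time. A robot assigned to a new task must travel to it and does no work on the way [2]. Travel times depend on congestion and breakdowns, so a designer rarely knows them and may not be able to bound them.

Park [1] modeled such transitions in the population game framework [3], using the Smith protocol [4] and constant delays $d_{ji}$. The main theorem of [1] states that, in contractive games, a suitably decreasing revision rate drives the population to the Nash equilibrium set. That algorithm uses the payoffs, a bound on their derivative, and the delays, and it waits at least $2\max d_{ji}$ between updates. It therefore does not apply to unknown or unbounded delays. The theorem gives no convergence rate, and faster convergence is left as a future direction.

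Other work on time lags in population games treats delayed payoffs [5], delayed payoff estimates in finite populations [6], Erlang revision clocks [7], and local stability under implementation lags [8]. Recent results on learning in games [9] and on monotone variational inequalities [10] concern delayed feedback to an algorithm that can be designed freely. Here the protocol is given, only its rate can be chosen, and the delay removes agents from the game.

Our work differs from [1] in two respects: **(i)** the delays only have to be finite, and the tuning rule needs no model of them or of the game; and **(ii)** we bound the speed of convergence from above and below. The main results, all for the Smith protocol with a common rate, are as follows.

- We give a rule that observes only the agents in transition. For Lipschitz games that are contractive at every level of participation, it gives convergence under all finite delays, with an explicit rate for every bound on their tails (Theorem 1).
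- We prove a lower bound for every tuning in the zero-sum Rock-Paper-Scissors game (Theorem 2). In the worst case over time-varying delays with a given tail bound, it matches Theorem 1 up to constants for finite-mean and power tails, and up to a logarithm in general. The bound of order $t^{-1/2}$ also holds for constant delays, as in [1], when the product of delay, maximal rate, and payoff scale is small.

Our analysis starts from Smith's Lyapunov function [4], in the form used in [11], [12]. Three further ideas have precedents in asynchronous optimization and online learning: adapting step sizes to observed delays [13], analyzing a virtual state that includes pending updates [14], and treating very long delays separately [15]. The additional tool is a truncation of the storage function, which yields a Lipschitz Lyapunov function that controls the Nash gap linearly.

Section II describes the model. Section III presents the algorithm and the two theorems, Section IV evaluates the bounds in examples, and Section V concludes. The proofs are in the Appendix.

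*Notation.* We write $|\cdot|$, $\|\cdot\|$, and $\|\cdot\|_\infty$ for the $\ell^1$, Euclidean, and maximum norms, and $[a]_+=\max\{a,0\}$.

## II. Problem Description

### A. Population Games and the Smith Dynamics

There are $n\ge2$ strategies, and $x_i$ is the portion of the population that is in the game and plays strategy $i$. Since some agents may be in transition, we use the state spaces
$$\mathbb X=\{z\in\mathbb R^n_+:|z|=1\},\qquad \mathbb X^{\rm ext}=\{z\in\mathbb R^n_+:|z|\le1\}.$$
A game is a map $\mathcal F:\mathbb X^{\rm ext}\to\mathbb R^n$. Its Nash equilibrium set $\mathbb{NE}(\mathcal F)$ consists of the $z\in\mathbb X$ that are supported on the maximizers of $i\mapsto\mathcal F_i(z)$.

Fix $\varrho>0$ and put $P=\varrho\mathcal F$. Each agent receives revision opportunities from a Poisson clock of rate $\lambda$. Under the Smith protocol, it then switches from $i$ to $j$ with probability $\rho_{ij}(x)=[P_j(x)-P_i(x)]_+$. Without delays, the state obeys $\dot x=\lambda\mathcal V(x)$, where
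$$\mathcal V_i(z)=\sum_{j}\big(z_j\rho_{ji}(z)-z_i\rho_{ij}(z)\big).$$

**Assumption 1.** There is $L\ge1$ such that, for all $z,z'\in\mathbb X^{\rm ext}$:

- (A1) $\|P(z)-P(z')\|_\infty\le L|z-z'|$;
- (A2) $\sum_j\rho_{ij}(z)\le1$ for every $i$;
- (A3) $(z-z')^T(\mathcal F(z)-\mathcal F(z'))\le0$ whenever $|z|=|z'|$.

Condition (A3) is contractivity at every level of participation. The proof in [1] also uses it, since it applies contractivity at states in $\mathbb X^{\rm ext}$. For affine games it is equivalent to contractivity on $\mathbb X$. Remark 2 covers games that are contractive only on $\mathbb X$. We do not assume that $\mathcal F$ is differentiable.

Let $g_i(z)=\max_j\rho_{ij}(z)$. We define the *Nash gap* by
$$\Gamma(z)=G(z)+1-|z|,\qquad G(z)=\sum_i z_ig_i(z).$$
It adds the regret of the active agents to the portion of absent agents. It is continuous on $\mathbb X^{\rm ext}$ and vanishes exactly on $\mathbb{NE}(\mathcal F)$.

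**Example 1.** The zero-sum Rock-Paper-Scissors game is given by
$$P(x)=\gamma Qx,\qquad Q=\begin{pmatrix}0&-1&1\\1&0&-1\\-1&1&0\end{pmatrix},\qquad 0<\gamma\le\tfrac13 .$$
It satisfies Assumption 1 with $L=1$. Its unique equilibrium is $x^*=(\frac13,\frac13,\frac13)$.

### B. A Truncated Storage Function

The $\delta$-storage function of the unit-rate Smith dynamics [12] is
$$\mathcal S(z)=\sum_iz_ih_i(z),\qquad h_i(z)=\tfrac12\sum_j\rho_{ij}(z)^2 .$$
It controls the regret through $G\le\sqrt{2\mathcal S}$. However, $\sqrt{\mathcal S}$ need not be Lipschitz. A mass $\mu$ that returns after a long delay, to a strategy that has since become poor, can raise it by order $\sqrt\mu$.

We therefore cap the weights $h_i$. With $K=12n^2L$, define
$$W(z,\theta)=\sum_iz_i\min\{h_i(z),K\theta\},\qquad U(z)=\inf\{\theta>0:W(z,\theta)\le\theta^2\}.\tag{1}$$
The function $U$ is used only in the analysis.

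### C. General Time Delays in Strategy Revision

Among the agents that leave $j$ for $i$ at time $s$, let $H_{ji}(s,t)$ be the fraction still in transition at time $t\ge s$.

**Assumption 2.** Each $H_{ji}$ is Borel measurable with values in $[0,1]$. For every $s$, $H_{ji}(s,t)$ is nonincreasing in $t$ and tends to $0$ as $t\to\infty$.

In words, every transition ends. No uniformity in $s$ is required. Given $x(0)\in\mathbb X$ and a rate $\lambda(t)\ge0$, the model is
$$\begin{aligned}
\varphi_{ji}(s)&=\lambda(s)\,x_j(s)\,\rho_{ji}(x(s)),\\
y_i(t)&=\sum_j\int_0^t\varphi_{ji}(s)H_{ji}(s,t)\,ds,\\
x(t)+y(t)&=x(0)+\int_0^t\lambda(s)\mathcal V(x(s))\,ds .
\end{aligned}\tag{2}$$
Here $\varphi_{ji}$ is the departure rate, and $y_i$ is the portion in transition to $i$. The model of [1] is the case $H_{ji}(s,t)=\mathbf 1\{t-s<d_{ji}\}$.

Convergence rates require some control of the tails.

**Definition 1.** Let $D\ge0$ be a finite random variable that is not almost surely zero, and let $\bar H(r)=\Pr(D>r)$. The delays are *dominated by $D$* if $H_{ji}(s,t)\le\bar H(t-s)$ for all $i,j$ and $s\le t$. For $R>0$, put
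$$\psi(R)=\mathbb E\min\{1,D/R\}=\frac1R\int_0^R\bar H(r)\,dr .$$
For $t>0$, let $\varepsilon_D(t)\in(0,1]$ be the solution of
$$\varepsilon=\psi(\varepsilon t).\tag{3}$$

The solution exists and is unique because $\psi$ is continuous, positive, nonincreasing, and at most $1$. The number $R=t\varepsilon_D(t)$ satisfies $R/\psi(R)=t$. Hence, as $t\to\infty$, we have $t\varepsilon_D(t)\to\infty$ and $\varepsilon_D(t)\to0$.

---

**Problem 1.** Without knowledge of $\mathcal F$ or $H_{ji}$, tune $\lambda$ so that $x(t)$ approaches $\mathbb{NE}(\mathcal F)$, and so that $\Gamma(x(t))$ decays as fast as the tails of the delays permit.

---

## III. Tuning the Revision Rate by Feedback

The algorithm keeps track of
$$\sigma(t)=1+\int_0^t\lambda(s)\,ds,\qquad
\eta_i(t)=\sum_j\int_0^t\varphi_{ji}(s)\,e^{-(\sigma(t)-\sigma(s))}H_{ji}(s,t)\,ds.\tag{4}$$
The exponential factor is the probability that an agent's clock does not ring during $(s,t]$. Thus $\eta$ represents the agents in transition that have not yet missed a revision opportunity.

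---

**Algorithm 1.** Choose any $\lambda_0>0$. At each time $t$, set
$$\lambda(t)=\lambda_0\Big[\,1-\sigma(t)\,|y(t)|-\sigma(t)^2\,|\eta(t)|\,\Big]_+ .\tag{5}$$

---

**Lemma 1.** Under (A1), (A2), and Assumption 2, the system (2), (4), (5) has a unique Borel solution with $x(t)\in\mathbb X^{\rm ext}$ for all $t\ge0$. It satisfies
$$|y(t)|\le\sigma(t)^{-1},\qquad|\eta(t)|\le\sigma(t)^{-2}.\tag{6}$$
Existence and uniqueness also hold for (2) with any prescribed locally bounded Borel rate $\lambda\ge0$.

**Remark 1 (Information used).** To evaluate (5), a coordinator needs only the past rates and the departure times of the agents now in transition. It does not need payoffs, strategies, or remaining travel times. The resulting rate need not be monotone.

### A. Convergence Analysis

Our main result is the following.

**Theorem 1.** Let Assumptions 1 and 2 hold, let $x(0)\in\mathbb X$, and let $\lambda$ be given by Algorithm 1. There is a constant $C$, depending only on $n$ and $L$, with the following properties.

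**(i)** We have $\Gamma(x(t))\le C/\sigma(t)$ for all $t\ge0$, and $\sigma(t)\to\infty$. In particular,
$$\lim_{t\to\infty}\ \inf_{z\in\mathbb{NE}(\mathcal F)}\|x(t)-z\|=0 .$$

**(ii)** If the delays are dominated by $D$, then for all $t>0$,
$$\Gamma(x(t))\le C\Big(\frac1{\lambda_0t}+\varepsilon_D(t)+\psi(t)\log\frac1{\varepsilon_D(t)}\Big).\tag{7}$$

**(iii)** If in addition $m=\mathbb ED<\infty$, then for all $t>0$,
$$\Gamma(x(t))\le C\Big(\frac1{\lambda_0t}+\sqrt{\frac mt}\,\Big).$$

The proof rests on two lemmas. The first concerns the flow $\Phi_\tau$ of the undelayed equation $\dot z=\mathcal V(z)$ on $\mathbb X^{\rm ext}$. The second shows that $x+\eta$ follows this flow up to a controlled error.

**Lemma 2.** Let Assumption 1 hold, and put $L_U=K+3nL$ and $\kappa=1/(8\sqrt n)$. For all $z,z'\in\mathbb X^{\rm ext}$ and $\tau\ge0$:

- (a) $U(z)\le1$ and $G(z)\le\frac32U(z)$;
- (b) $|U(z)-U(z')|\le L_U|z-z'|$;
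- (c) $U(\Phi_\tau(z))\le U(z)/(1+\kappa\tau U(z))$.

**Lemma 3.** For the solution in Lemma 1, put $z=x+\eta$, $\ell=y-\eta$, and $L_V=2+4nL$. Then $\ell\ge0$ and $z\in\mathbb X^{\rm ext}$. If $t_0\le t$ and $\Delta=\sigma(t)-\sigma(t_0)\le1/L_V$, then
$$|z(t)-\Phi_\Delta(z(t_0))|\le3\Big(\frac{(L_V+2)\Delta}{\sigma(t_0)^2}+|\ell(t_0)|-|\ell(t)|\Big).\tag{8}$$

**Remark 2 (Games contractive only on $\mathbb X$).** Suppose (A3) holds only for $z,z'\in\mathbb X$. Run (5) with $y$ in place of $\eta$. Then Theorem 1(i) remains true, and $\Gamma(x(t))=O(t^{-1/2})$ for bounded delays. This is proved at the end of Appendix D.

### B. Limits of Rate Tuning

The next theorem applies to every rate function, including one chosen with full knowledge of the game.

**Theorem 2.** There are absolute constants $c,\beta>0$ with the following properties. Consider Example 1 with $x(0)=(1,0,0)$. Let $\lambda\ge0$ be any locally bounded Borel rate, and define $\sigma$ by (4).

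**(i)** For any $D$ as in Definition 1, the delays
$$H_{ji}(s,t)=\bar H(t-s)\,\mathbf 1\Big\{\gamma\int_s^t\lambda(v)\,dv<\beta\Big\}\tag{9}$$
satisfy Assumption 2 and are dominated by $D$. Under these delays, for all $t>0$,
$$\frac3\gamma\,\Gamma(x(t))\ge\|x(t)-x^*\|\ge c\max\Big\{\varepsilon_D(t),\frac1{\sigma(t)}\Big\}.\tag{10}$$

**(ii)** If all delays equal a constant $d>0$, $\lambda\le\lambda_0$, and $\gamma\lambda_0d\le\beta$, then $\|x(t)-x^*\|\ge c\sqrt{d/t}$ for all $t\ge d$.

**(iii)** There are delays, depending on $\lambda$ and satisfying Assumption 2, under which $\liminf_{t\to\infty}\|x(t)-x^*\|>0$.

**Remark 3 (Feedback rules).** The value of (9) at time $t$ depends only on earlier rates, so these delays can be generated online against a feedback rule. Whichever rate function results, (10) applies to it. Thus (i) and (ii) limit feedback rules as well as fixed schedules. The delays in (iii) are chosen using the entire schedule. That part shows that no schedule fixed in advance has the convergence property of Theorem 1(i).

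## IV. Examples

We evaluate the bounds as $t\to\infty$, with $n$, $L$, $\lambda_0$, and $D$ fixed. The term $1/(\lambda_0t)$ in (7) is always $o(\varepsilon_D(t))$. Also, $\psi(t)\le\psi(t\varepsilon_D(t))=\varepsilon_D(t)$. So, for every $D$, Algorithm 1 achieves
$$\Gamma(x(t))=O\big(\varepsilon_D(t)\log(1/\varepsilon_D(t))\big),$$
while Theorem 2 shows that no tuning can guarantee $o(\varepsilon_D(t))$.

For the tails below, the last term of (7) is also $o(\varepsilon_D(t))$, so the two bounds have the same order. The entries follow from (3) and are given up to constant factors.

| Tail bound | $\psi(R)$, large $R$ | Last term of (7) | Optimal worst-case gap $\varepsilon_D(t)$ |
|---|---|---|---|
| Finite mean | $1/R$ | $t^{-1}\log t$ | $t^{-1/2}$ |
| $\min\{1,1/r\}$ | $(\log R)/R$ | $t^{-1}\log^2t$ | $\sqrt{(\log t)/t}$ |
| $\min\{1,r^{-\alpha}\}$, $0<\alpha<1$ | $R^{-\alpha}$ | $t^{-\alpha}\log t$ | $t^{-\alpha/(1+\alpha)}$ |

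The same rule (5) attains every row without being told which one applies. For the constant delays of [1], Theorem 1(iii) gives
$$\Gamma(x(t))\le C\big((\lambda_0t)^{-1}+\sqrt{d_{\max}/t}\,\big),\qquad d_{\max}=\max_{i,j}d_{ji}.$$
By Theorem 2(ii), no rule with rates at most $\lambda_0$ achieves $o(t^{-1/2})$ for all games and delays in that model.

## V. Conclusions

For the Smith protocol in games satisfying Assumption 1, observing the agents in transition is enough to reach the Nash equilibrium set under arbitrary finite delays. The equation $\varepsilon=\psi(\varepsilon t)$ gives the best worst-case speed attainable with a common revision rate. It does so up to constants for finite-mean and power tails, and up to a logarithm in general.

Two questions remain open. One is whether the logarithmic term in (7) is needed for other tails. The other arises because our heavy-tail lower bound uses time-varying delays: a known, time-invariant delay distribution might allow faster convergence.

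## Appendix

### A. Proof of Lemma 1

Fix $T>0$. Inside $\varphi_{ji}$ and $\mathcal V$, replace $x$ by its Euclidean projection $\Pi x$ onto $\mathbb X^{\rm ext}$. Equations (2), (4), (5) then define a map $(x,\lambda)\mapsto(\hat x,\hat\lambda)$ on bounded Borel functions on $[0,T]$ with $0\le\lambda\le\lambda_0$.

All integrands are bounded and Lipschitz in the unknowns. Hence the difference of two images at time $t$ is at most a constant times the integral over $[0,t]$ of the difference of the arguments. Some iterate of the map is therefore a contraction in the supremum norm, and there is a unique fixed point. The same argument works for a prescribed $\lambda$.

We use the following fact twice. Suppose that $B(0)\le b$ and
$$B(t')\le B(t)+\int_t^{t'}k(v)\,dv\qquad(0\le t\le t'\le T),$$
where $k$ is bounded and vanishes wherever $B>b$. Then $B\le b$. Indeed, given $t'$, let $t_0=\sup\{t\le t':B(t)\le b\}$. Then $k=0$ on $(t_0,t']$. Letting $t\to t_0$ along times with $B(t)\le b$ gives $B(t')\le b$.

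First, write
$$x_i(t)=x_i(0)+\sum_j\int_0^t\varphi_{ji}(s)\big(1-H_{ji}(s,t)\big)ds-\sum_j\int_0^t\varphi_{ij}(s)\,ds .$$
The first sum is nondecreasing in $t$. Also $(\Pi x)_i=0$, and hence $\varphi_{ij}=0$, whenever $x_i<0$. The fact, with $B=-x_i$ and $b=0$, gives $x_i\ge0$. Since $|x|+|y|=1$, we have $x\in\mathbb X^{\rm ext}$, and the projection is inactive.

Second, by (A2), each of $|y|$, $|\eta|$, and $\sigma$ increases by at most $\int_t^{t'}\lambda$ over $[t,t']$. So the fact applies to $B=\sigma|y|+\sigma^2|\eta|$ and $b=1$, with $k$ a constant multiple of $\lambda$. This gives (6). ∎

### B. Proof of Lemma 2

The ratio $W(z,\theta)/\theta$ is continuous and nonincreasing in $\theta>0$. Hence $W(z,\theta)\le\theta^2$ exactly when $\theta\ge U(z)$, and
$$W(z,\theta)\le\theta\,U(z)<\theta^2\qquad\text{for }\theta>U(z).\tag{11}$$
We also have $g_i^2/2\le h_i\le ng_i^2/2$. By (A2), $g_i\le1$ and $h_i\le\frac12$.

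*(a)* Since $W(z,1)\le\frac12$, we have $U\le1$. Let $\theta>U(z)$ and $I=\{i:h_i<K\theta\}$. By the Cauchy–Schwarz inequality and $g_i\le1$,
$$\sum_{i\in I}z_ig_i\le\sqrt{2W}\le\sqrt2\,\theta,\qquad\sum_{i\notin I}z_ig_i\le\frac{W}{K\theta}\le\frac\theta{48}.$$
Add these bounds and let $\theta\downarrow U(z)$.

*(b)* Let $r=|z-z'|>0$ and $\theta=U(z)+L_Ur$. By (A1),
$$\big|\sqrt{h_i(z)}-\sqrt{h_i(z')}\big|\le\sqrt{2n}\,Lr\le nLr,$$
and truncation at $K\theta$ preserves this bound. Replacing the masses $z_i'$ by $z_i$ in $W(z',\theta)$ changes it by at most $K\theta r$. Minkowski's inequality, (11), and $nLr\le\theta$ then give
$$W(z',\theta)\le\big(\sqrt{W(z,\theta)}+nLr\big)^2+K\theta r\le\theta\big(U(z)+3nLr+Kr\big)=\theta^2 .$$
Thus $U(z')\le U(z)+L_Ur$. Now exchange $z$ and $z'$.

*(c)* Write $z(\tau)$ for the trajectory, and put $q(\tau)=P(z(\tau))$. The flow preserves $|z|$, and $q$ is Lipschitz. Applying (A1) and (A3) to difference quotients gives, almost everywhere,
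$$\dot z^T\dot q\le0,\qquad\|\dot q\|_\infty\le L|\dot z|\le2nL\,G(z).\tag{12}$$
Take $\theta_0>U(z(0))$ and set $\theta(\tau)=\theta_0/(1+\kappa\theta_0\tau)$, so that $\dot\theta=-\kappa\theta^2$. Put $\bar h_i=\min\{h_i,K\theta\}$ and $w=\sum_iz_i\bar h_i$. We bound $\dot w$ at almost every time at which $w\le\theta^2$. At such times, (a) and (12) give $\|\dot q\|_\infty\le3nL\theta$.

If $\rho_{ij}>0$, then $\bar h_j\le\bar h_i$. If $j$ has the highest payoff, then $\bar h_j=0$ and $\rho_{ij}=g_i$. Hence
$$\sum_i\dot z_i\bar h_i=\sum_{i,j}z_i\rho_{ij}(\bar h_j-\bar h_i)\le-\sum_iz_ig_i\bar h_i.\tag{13}$$

Next, $\dot h_i=\sum_j\rho_{ij}(\dot q_j-\dot q_i)$. Therefore
$$\sum_iz_i\dot h_i=\dot z^T\dot q\le0,\qquad|\dot h_i|\le6n^2L\theta g_i=\tfrac12K\theta g_i .$$
Two Lipschitz functions have equal derivatives almost everywhere on the set where they agree. So, with $I$ as in (a), the derivative of $\bar h_i$ is $\dot h_i$ for $i\in I$ and $K\dot\theta\le0$ for $i\notin I$. Consequently,
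$$\sum_iz_i\dot{\bar h}_i\le\sum_{i\in I}z_i\dot h_i\le-\sum_{i\notin I}z_i\dot h_i\le\frac12\sum_{i\notin I}z_ig_i\bar h_i.\tag{14}$$

Add (13) and (14). Using $g_i\ge(2\bar h_i/n)^{1/2}$, Hölder's inequality, and $|z|\le1$, we obtain
$$\dot w\le-\frac1{\sqrt{2n}}\sum_iz_i\bar h_i^{3/2}\le-\frac{w^{3/2}}{\sqrt{2n}} .$$
When $\theta^2/2\le w\le\theta^2$, the right side is at most $-2\kappa\theta^3=\frac d{d\tau}\theta^2$. Thus $w-\theta^2$ is initially negative and is nonincreasing in this range, so it never reaches zero. It follows that $U(z(\tau))\le\theta(\tau)$. Let $\theta_0\downarrow U(z(0))$. ∎

### C. Proof of Lemma 3

From $0\le\eta\le y$ we get $\ell\ge0$, $z\ge0$, and $|z|=1-|\ell|$. Define $A(t)=\int_0^t\lambda\eta\,dv-\ell(t)$. By (2),
$$z(t)=x(0)+\int_0^t\lambda\big(\mathcal V(x)-\eta\big)dv+A(t).\tag{15}$$
Since $1-e^{-(\sigma(t)-\sigma(s))}=\int_s^t\lambda(v)e^{-(\sigma(v)-\sigma(s))}dv$, Fubini's theorem gives
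$$A_i(t)=\sum_j\int_0^t\!\!\int_s^t\varphi_{ji}(s)\lambda(v)e^{-(\sigma(v)-\sigma(s))}\big[H_{ji}(s,v)-H_{ji}(s,t)\big]dv\,ds .$$
The integrand is nonnegative and nondecreasing in $t$, so each $A_i$ is nondecreasing. Put $J=\int_{t_0}^t\lambda|\eta|\,dv$. For $v\in[t_0,t]$, it follows that
$$|A(v)-A(t_0)|\le|A(t)-A(t_0)|=J+|\ell(t_0)|-|\ell(t)| .$$

By (A1) and (A2), $\mathcal V$ is $L_V$-Lipschitz in the $\ell^1$ norm. Let $f(v)=|z(v)-\Phi_{\sigma(v)-\sigma(t_0)}(z(t_0))|$. From (15) and $|x-z|=|\eta|$,
$$f(v)\le L_V\int_{t_0}^v\lambda f\,ds+(L_V+2)J+|\ell(t_0)|-|\ell(t)| .$$
Apply Grönwall's inequality, with $e^{L_V\Delta}\le3$. Since $J\le\Delta/\sigma(t_0)^2$ by (6), this gives (8). ∎

### D. Proof of Theorem 1

*Part (i).* Put
$$C_1=3L_U,\qquad C_2=C_1(L_V+2),\qquad M=\max\{4(C_1+C_2),\,64/\kappa\},$$
and let $E(t)=U(z(t))+C_1|\ell(t)|$. We show that $E\le M/\sigma$. This holds at $t=0$, because $U\le1$ and $\ell(0)=0$.

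Suppose it holds at $t_0$, and let $t\ge t_0$ satisfy $\Delta=\sigma(t)-\sigma(t_0)\le1/L_V$. Write $\sigma_0=\sigma(t_0)$ and $U_0=U(z(t_0))$. Since $\kappa\Delta U_0\le1$, Lemma 2(b), (c) and Lemma 3 give
$$E(t)\le E(t_0)-\frac\kappa2\Delta U_0^2+\frac{C_2\Delta}{\sigma_0^2}.$$

If $U_0\ge M/(4\sigma_0)$, we use $\kappa M^2/32\ge2M\ge M+C_2$ to get
$$E(t)\le\frac M{\sigma_0}-\frac{M\Delta}{\sigma_0^2}\le\frac M{\sigma_0+\Delta}.$$
If $U_0<M/(4\sigma_0)$, we use $|\ell(t_0)|\le1/\sigma_0$ and $\Delta\le1\le\sigma_0$ to get
$$E(t)\le\frac{M/4+C_1+C_2}{\sigma_0}\le\frac M{2\sigma_0}\le\frac M{\sigma_0+\Delta}.$$
Every time is reached in finitely many such steps, so $E\le M/\sigma$ throughout.

By Lemma 2(a), (b) and (6),
$$G(x)\le\tfrac32\big(U(z)+L_U|\eta|\big)\le\frac{2M}\sigma,\qquad\Gamma(x)=G(x)+|y|\le\frac{3M}\sigma.\tag{16}$$

Suppose $\sigma$ were bounded. Then each $\varphi_{ji}\le\lambda$ would be integrable on $[0,\infty)$. Assumption 2 and dominated convergence would give $y(t)\to0$, and hence $\eta(t)\to0$. By (5), $\lambda(t)\to\lambda_0$, which contradicts the boundedness of $\sigma$. Thus $\sigma\to\infty$ and $\Gamma(x(t))\to0$. Convergence to $\mathbb{NE}(\mathcal F)$ follows from the continuity of $\Gamma$ and the compactness of $\mathbb X^{\rm ext}$.

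*Part (ii).* Fix $t>0$ and write $\bar\sigma=\sigma(t)$. Integrating (5) gives
$$t\le\frac{\bar\sigma}{\lambda_0}+\int_0^t\sigma|y|\,dv+\int_0^t\sigma^2|\eta|\,dv.\tag{17}$$
By (16), the total departure rate satisfies $\sum_{i,j}\varphi_{ji}\le n\lambda G(x)\le C_3\lambda/\sigma$, where $C_3=2nM$. Hence
$$\int_0^t\sigma|y|\,dv\le\bar\sigma\int_0^t\frac{C_3\lambda(s)}{\sigma(s)}\int_s^t\bar H(v-s)\,dv\,ds\le C_3\,\bar\sigma\,t\,\psi(t)\log\bar\sigma .$$

For the last integral in (17), let $a=\sigma(v)-\sigma(s)$, where $s\le v\le t$. Then
$$\sigma(v)^2\le\bar\sigma\sigma(s)(1+a)\le2\bar\sigma\sigma(s)e^{a/2},$$
and so
$$\int_0^t\sigma^2|\eta|\,dv\le2C_3\bar\sigma\iint_{0\le s\le v\le t}\lambda(s)\,e^{-a/2}\,\bar H(v-s)\,ds\,dv .$$
Put $R=t/\bar\sigma$. The region $v-s\le R$ contributes at most $\bar\sigma R\psi(R)=t\psi(R)$ to the double integral. On the remaining region, $\bar H(v-s)\le\psi(R)$. Since $\int_0^v\lambda(s)e^{-a/2}ds\le2$ for each $v$, that region contributes at most $2t\psi(R)$.

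Substituting in (17) and dividing by $\bar\sigma t$, we obtain
$$\frac1{\bar\sigma}\le\frac1{\lambda_0t}+C_3\psi(t)\log\bar\sigma+6C_3\,\psi(t/\bar\sigma).\tag{18}$$
If $1/\bar\sigma\le\varepsilon_D(t)$, then (7) follows from (16). Otherwise $\log\bar\sigma\le\log(1/\varepsilon_D(t))$ and $\psi(t/\bar\sigma)\le\varepsilon_D(t)$, so (7) follows from (16) and (18).

*Part (iii).* Here $\psi(R)\le m/R$, so (18) gives $1/\bar\sigma\le1/(\lambda_0t)+7C_3m\bar\sigma/t$. Hence $1/\bar\sigma\le1/(\lambda_0t)+\sqrt{7C_3m/t}$, and we apply (16). ∎

*Proof of Remark 2.* With $\eta$ replaced by $y$, the proof of Lemma 1 is unchanged. Now $\ell=0$ and $z=x(0)+\int_0^t\lambda\mathcal V(x)\,dv\in\mathbb X$, so (8) follows directly from Grönwall's inequality. Lemma 2(a), (b) do not use (A3), and (c) is needed only on $\mathbb X$. The proof of part (i) therefore applies.

If the delays are at most $d$, then $\sigma(v)\le(1+\lambda_0d)\sigma(s)$ whenever $0\le v-s\le d$. Each integral in (17) is then at most $C_3d(1+\lambda_0d)\bar\sigma^2$. Hence $1/\sigma(t)=O(t^{-1/2})$. ∎

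### E. Proof of Theorem 2

Put
$$\omega(t)=\gamma\int_0^t\lambda\,dv,\quad\zeta=x+y-x^*,\quad u=\|\zeta\|,\quad p=Qx,\quad q=Q\zeta .$$
We have $Q^T=-Q$, $Qx^*=0$, and $\|q\|^2=3u^2$. The entries of each of $p$, $q$, and $\zeta$ sum to zero. All constants in $O(\cdot)$ below are absolute.

Let $\mathcal I_i(x,p)=\sum_jx_j[p_i-p_j]_+$. For fixed payoffs $p$, the Smith vector field is linear in the state and equals $p$ at $x^*$. So, under the delays (9),
$$\dot\zeta=\dot\omega\,\big(p+O(\|x-x^*\|\,\|p\|)\big),\qquad
y(t)=\int_{\mathcal W(t)}\mathcal I(x(s),p(s))\,\bar H(t-s)\,d\omega(s),\tag{19}$$
where $\mathcal W(t)=\{s\in[0,t]:\omega(t)-\omega(s)<\beta\}$.

The function $y$ is continuous by dominated convergence, since $\bar H$ has countably many discontinuities and level sets of $\omega$ are $d\omega$-null. Steps 1 and 2 remain valid when $\bar H\equiv1$.

*Step 1: the mass in transition is small relative to $u$.* Initially $\|y\|=0<u$. On any initial interval where $\|y\|\le u$, both $\|x-x^*\|$ and $\|p\|$ are $O(u)$. On that interval, $\|\dot\zeta\|\le c_0\dot\omega u$ and $\|\mathcal I(x,p)\|\le c_0u$, for an absolute constant $c_0$. It follows that $u>0$, that $u(s)\le e^{c_0\beta}u(t)$ for $s\in\mathcal W(t)$, and that
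$$\|y(t)\|\le c_0\beta e^{c_0\beta}u(t).$$
Choose $\beta\le1$ so that $c_0\beta e^{c_0\beta}\le\frac12$. By continuity, $\|y\|$ never reaches $u$, so these estimates hold for all time. In particular,
$$\|x-x^*\|\ge u/2.\tag{20}$$

*Step 2: the delay pushes the state outward.* Order the entries of $q$ decreasingly, and let $a,b\ge0$ be the two consecutive differences. The two largest entries are $(2a+b)/3$ and $(b-a)/3$. Therefore
$$q^T\mathcal I(x^*,q)=\frac{4a^2+3ab+2b^2}9\ge\frac29(a^2+ab+b^2)=\frac{\|q\|^2}3=u^2 .$$
For $s\in\mathcal W(t)$, Step 1 gives $p(s)=q(t)+O(\beta u(t))$ and $x(s)=x^*+O(u(t))$. We now fix $\beta$ small enough that
$$q(t)^T\mathcal I(x(s),p(s))\ge\tfrac12u(t)^2-O(u(t)^3).$$

Define $\Lambda(t)=\int_{\mathcal W(t)}\bar H(t-s)\,d\omega(s)$, which is at most $1$. Skew-symmetry gives $\zeta^Tp=q^Ty$, so (19) yields $u\dot u\ge\dot\omega\big(\frac12\Lambda u^2-O(u^3)\big)$. Thus, for an absolute constant $c_1\ge1$,
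$$\frac d{dt}\log u\ge\dot\omega\Big(\frac\Lambda2-c_1u\Big)\quad\text{almost everywhere}.\tag{21}$$
Dropping $\Lambda$ and integrating gives
$$1/u(t)\le1/u(0)+c_1\omega(t)\le2c_1\sigma(t).\tag{22}$$

*Step 3: the time needed to halve $u$.* Fix $T>0$ and let $\varepsilon=u(T)$. We show that $\varepsilon$ is at least an absolute constant times $\varepsilon_D(T)$. Since $\varepsilon_D\le1$, we may assume that $2\varepsilon<u(0)$ and $2c_1\beta\varepsilon\le\log2$.

Let $t_0$ be the last time before $T$ at which $u=2\varepsilon$, and let $\Omega=\omega(T)-\omega(t_0)$. On $[t_0,T]$ we have $u\le2\varepsilon$. Integrating (21) over this interval gives
$$\Omega\ge\frac{\log2}{2c_1\varepsilon}\ge\beta,\qquad\int_{t_0}^T\Lambda\,d\omega\le4c_1\varepsilon\Omega.\tag{23}$$
Choose $N=\lfloor\Omega/\beta\rfloor\ge\Omega/(2\beta)$ consecutive subintervals of $[t_0,T]$, each of $d\omega$-measure $\beta$. At least $N/2$ of them have length at most $R=2T/N$. Let $\mathcal J$ be one of these.

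For $r>0$, divide $\mathcal J$ into $\lceil R/r\rceil$ pieces of length at most $r$. The Cauchy–Schwarz inequality gives
$$\iint_{\mathcal J^2}\mathbf 1\{|t-s|<r\}\,d\omega(s)\,d\omega(t)\ge\frac{\beta^2}{\lceil R/r\rceil}\ge\frac{\beta^2}2\min\Big\{1,\frac rR\Big\}.$$
Set $r=D$ and take expectations. Since $s\in\mathcal W(t)$ for $d\omega\otimes d\omega$-almost all pairs $s\le t$ in $\mathcal J$,
$$\int_{\mathcal J}\Lambda\,d\omega\ge\frac12\iint_{\mathcal J^2}\bar H(|t-s|)\,d\omega(s)\,d\omega(t)\ge\frac{\beta^2}4\psi(R).$$
Summing over these intervals gives $\int_{t_0}^T\Lambda\,d\omega\ge\beta\Omega\psi(R)/16$.

Let $c_2=64c_1/\beta$. By (23),
$$\psi(R)\le c_2\varepsilon,\qquad R\le\frac{4\beta T}\Omega\le12c_1\beta\varepsilon T\le c_2\varepsilon T .$$
Thus $\psi(c_2\varepsilon T)\le c_2\varepsilon$, which by (3) implies $c_2\varepsilon\ge\varepsilon_D(T)$. Together with (20) and (22), this proves the second inequality in (10).

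*Step 4: from distance to Nash gap.* Since $x^Tp=0$ and $\max_ip_i\ge\|p\|/\sqrt6$,
$$G(x)=\gamma|x|\max_ip_i\ge\frac{\gamma|x|}{\sqrt2}\,\big\|x-|x|x^*\big\| .$$
If $|x|\ge\frac12$, then $\|x-x^*\|\le2\sqrt2\,G(x)/\gamma+|y|\le3\Gamma(x)/\gamma$. If $|x|<\frac12$, then $\Gamma(x)>\frac12$ and $\|x-x^*\|\le1$, so the same bound holds. This completes (i).

*Part (ii).* Take $D=d$. If $t-s<d$, then $\gamma\int_s^t\lambda<\beta$, so (9) is exactly the constant delay $d$. Moreover, $\varepsilon_D(t)=\sqrt{d/t}$ for $t\ge d$. Now apply (i).

*Part (iii).* If $\int_0^\infty\lambda<\infty$, then $\sigma$ is bounded, and we apply (10) with any $D$. Otherwise, use (9) with $\bar H\equiv1$. These delays satisfy Assumption 2 because $\omega(t)\to\infty$. Once $\omega(t)\ge\beta$, we have $\Lambda(t)=\beta$. From then on, by (21), $u$ cannot decrease while it is below $\beta/(2c_1)$. Since $u>0$, it follows that $\liminf_{t\to\infty}u(t)>0$, and (20) completes the proof. ∎

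## References

[1] S. Park, "Tuning rate of strategy revision in population games," arXiv:2210.05472, 2022.

[2] S. Berman, Á. Halász, M. A. Hsieh, and V. Kumar, "Optimized stochastic policies for task allocation in swarms of robots," *IEEE Trans. Robotics*, vol. 25, 2009.

[3] W. H. Sandholm, *Population Games and Evolutionary Dynamics*. MIT Press, 2010.

[4] M. J. Smith, "The stability of a dynamic model of traffic assignment: An application of a method of Lyapunov," *Transportation Science*, vol. 18, 1984.

[5] S. Park and N. E. Leonard, "Learning with delayed payoffs in population games using Kullback–Leibler divergence regularization," arXiv:2306.07535, 2023.

[6] S. Park and L. C. D. Bezerra, "Robust multi-agent decision-making in finite-population games," arXiv:2505.06200, 2025.

[7] S. Kara, N. C. Martins, and M. Arcak, "Population games with Erlang clocks: Convergence to Nash equilibria for pairwise comparison dynamics," arXiv:2204.00593, 2022.

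[8] A. Omelchenko, "Same mean lag, different stability: Periodic implementation in adaptive competition," arXiv:2607.00227, 2026.

[9] E. Esposito, A. Jacobsen, H. Qiu, A. Ryabchenko, and M. Zhang, "Optimal learning in games with arbitrary delays: Best-of-both-worlds for self-play and adversarial opponents," arXiv:2611.07773, 2026.

[10] "Minimax round complexity of delayed first-order methods for monotone variational inequalities," arXiv:2612.09460, 2026.

[11] J. Hofbauer and W. H. Sandholm, "Stable games and their dynamics," *J. Economic Theory*, vol. 144, 2009.

[12] M. J. Fox and J. S. Shamma, "Population games, stable games, and passivity," *Games*, vol. 4, 2013.

[13] X. Wu, S. Magnússon, H. R. Feyzmahdavian, and M. Johansson, "Delay-adaptive step-sizes for asynchronous learning," arXiv:2202.08550, 2022.

[14] H. Mania, X. Pan, D. Papailiopoulos, B. Recht, K. Ramchandran, and M. I. Jordan, "Perturbed iterate analysis for asynchronous stochastic optimization," *SIAM J. Optimization*, vol. 27, 2017.

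[15] T. S. Thune, N. Cesa-Bianchi, and Y. Seldin, "Nonstochastic multiarmed bandits with unrestricted delays," in *Advances in Neural Information Processing Systems*, 2019.
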